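# Pressurization Has a Sharp Threshold: Finding a Small Dense Cluster Below the Spectral Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman Bubble Clustering looks for a small dense cluster by alternately keeping the points closest to a center and moving the center to their mean. Its authors found the search far more reliable under *Pressurization*, which starts with all the data and shrinks the retained set gradually. We analyze this algorithm, unmodified, with Cosine Similarity or Pearson Distance, on data consisting of one small cluster in a uniform background. When the dimension is proportional to the number of points, Pressurization has a sharp threshold in the signal-to-noise ratio. For every ratio of dimension to sample size, a suitable shrinking rate keeps the threshold below an absolute constant. In high dimension and with slow shrinking, the threshold is at most 0.93 times that of principal component analysis. Without Pressurization, the same search misses sufficiently small clusters at every fixed signal-to-noise ratio, even if it is restarted from every data point. The proofs rest on a monotone limiting recursion and on a connection with Brownian motion killed at a moving barrier.

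## 1 Introduction

In many datasets, most points belong to no cluster at all. A few dozen genes may respond together to a treatment while thousands vary at random. A few documents may share a topic in an otherwise unrelated collection. When the data has many features, the resemblance between two members of such a group can be much weaker than the noise, and the group is visible only as a whole.

Gupta and Ghosh [GG06] proposed Bregman Bubble Clustering (BBC) for finding such groups. It is a local search whose iterations take time roughly linear in the size of the data. A small bubble hardly moves from its starting place, so they added Pressurization, in which the bubble begins with the whole dataset and shrinks a little at each iteration. This gave large improvements in their experiments, but came with no guarantee. Their only approximation guarantee required a seeding step that takes quadratic time.

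This leaves the main question about the method open: how weak a cluster can Pressurization find? One would also like to know whether seeding can replace it, and how it compares with a global method such as principal component analysis (PCA). The difficulty is that every iteration reuses the same data, so the center becomes correlated with the noise that it is meant to average out.

We answer these questions for one cluster in a uniform background, under the two similarity measures used for the real datasets in Table 2 of [GG06]. The relevant parameter is a signal-to-noise ratio $\beta$, scaled so that the threshold of PCA is $\beta=1$.

### 1.1 Contributions

1. We prove that Pressurization has a sharp threshold $\beta^*$ for every shrinking rate and every ratio of dimension to sample size. Above it, the final bubble holds a constant fraction of the cluster, and one further pass recovers almost all of it. Below it, the bubble holds almost none.
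2. We prove that $\beta^*\le0.93$ in high dimension under slow shrinking. Pressurization therefore finds clusters that leave no trace in the leading principal component. To our knowledge, this is the first proof that a greedy shrinking search passes the spectral threshold.
3. We give a shrinking rate, for every ratio of dimension to sample size, at which $\beta^*$ is at most an absolute constant. We also prove that $\beta^*\ge e^{-1/2}$ always.
4. We prove that the search without Pressurization has no finite threshold. It fails from the mean of the data, from every data point, and from subexponentially many random starts.

**Notation.** Vectors and matrices are bold, sets are calligraphic, and $\mathbf 1_{\mathcal G}$ is the indicator vector of $\mathcal G$. The standard normal density and distribution function are $\varphi$ and $\Phi$. We define $z_p$ by $\Phi(-z_p)=p$ and put $I(p)=\varphi(z_p)$, with $I(1)=0$. Then $I(p)=O(p\sqrt{\log(2/p)})=O(p^{3/4})$. For random variables, $\langle f,g\rangle=E[fg]$ and $\|f\|^2=E[f^2]$. If $f$ is the indicator of an event of probability $p$ and $\xi$ is standard normal, then

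$$\langle f,\xi\rangle\le I(p).\tag{1}$$

## 2 Background

### 2.1 Bubble clustering and Pressurization

Let $\hat{\mathbf x}_i=\mathbf x_i/\|\mathbf x_i\|$ for $i=1,\dots,n$. With one bubble and Cosine Similarity, an iteration of BBC replaces the bubble $\mathcal G_t$ by

$$\mathcal G_{t+1}=\text{the }s_{t+1}\text{ points with the largest }\hat{\mathbf x}_i^{T}\mathbf c_t,\qquad \mathbf c_t=\sum_{i\in\mathcal G_t}\hat{\mathbf x}_i.\tag{2}$$

**Fixed size:** The algorithm BBOCC-S of [GG06] starts from a given center and uses $s_t=s$ throughout. The seeding methods HOCC and DGRADE choose that center among the data points.

**Pressurization:** BBC-Press takes a rate $\gamma\in(0,1)$ and uses

$$s_t=s+\lfloor(n-s)\gamma^{t-1}\rfloor .$$

Thus $\mathcal G_1$ is the whole dataset. We call any $\mathcal G_t$ with $s_t=s$ a *final bubble*. Our results hold for all final bubbles simultaneously, so the stopping rule does not matter.

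### 2.2 Guarantees for trimmed clustering

The objective of BBC is that of trimmed $k$-means [CGM97]. The statistical properties of its global minimizer are studied for Bregman divergences in [BFL21], and it can be approximated within a constant factor by linear programming in the Euclidean case [KLS18]. Recovery guarantees for iterative relocation, such as [LZ16, JFK24], rely on a good initialization. In high dimension, Lloyd's algorithm can have almost every partition as a fixed point [SL25]. The failure that we prove in Section 5 has the same cause.

### 2.3 Shrinking searches for hidden cliques

The closest earlier work concerns a clique hidden in a random graph on $n$ vertices, where the spectral threshold is at size $\sqrt n$. Feige and Ron [FR10] repeatedly delete a vertex of least degree. They prove success at size $C\sqrt n$ for a large constant $C$, and report experiments in which the constant is smaller than for the spectral method. Dekel, Gurel-Gurevich and Peres [DGP14] reach $1.261\sqrt n$ with a variant that uses fresh edges in each round. Gheissari, Jagannath and Xu [GJX23] show that a local search succeeds at $C\sqrt n$ from the full graph and fails from the empty set. These works do not establish a sharp threshold for the shrinking search.

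Methods designed for the model can pass the spectral threshold. Non-negative PCA does so [MR16], and tuned message passing reaches $e^{-1/2}$ times that threshold for hidden cliques and submatrices [DM15, HWX18]. For submatrices there is evidence that this constant is a computational barrier [SW25]. Pressurization does not improve on it. Our results place a generic clustering heuristic within a constant factor of it and, in high dimension, strictly ahead of PCA.

### 2.4 Techniques from elsewhere

We derive the limiting recursion by Gaussian conditioning [Bol14, BM11]. Recursions of this kind are known for general first-order methods [CMW20], and our bound $\beta^*\ge e^{-1/2}$ follows the calculation behind [DM15]. Section 7 uses Brownian motion with a square-root boundary [Bre67], a single-crossing comparison of the kind used for travelling waves [Bra83], and bounds obtained by alternating diffusion with truncation [DFPS19].

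## 3 A Small Cluster in a Uniform Background

### 3.1 Generative Model

Fix $\alpha\in(0,1/8)$ and $\beta,\delta>0$, and write $\varepsilon=\sqrt\delta$. Let $n\to\infty$ with $d/n\to\delta$. The cluster is an unknown set $\mathcal S$ of $s=\lfloor\alpha n\rfloor$ indices, and

$$\mathbf x_i=\mathbf 1_{\mathcal S}(i)\,\boldsymbol\mu+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim N(0,\mathbf I_d)\text{ independent},\qquad\|\boldsymbol\mu\|^2=\lambda^2=\beta\varepsilon/\alpha .$$

Hence

$$\beta=\lim\frac{s\|\boldsymbol\mu\|^2}{\sqrt{nd}} .$$

After normalization, the background is exactly uniform on the sphere. Pearson Distance first projects out the all-ones direction. This gives the same model in dimension $d-1$, with $\boldsymbol\mu$ replaced by its projection, so our results cover it as well.

For $\beta<1$, the leading singular vector of the data matrix is asymptotically orthogonal to $\mathbf 1_{\mathcal S}$. For $\beta>1$ it is not [BN12].

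### 3.2 Problem Definition

The *overlap* of a bubble $\mathcal G$ is $|\mathcal G\cap\mathcal S|/s$. We ask whether it stays away from zero as the cluster becomes small. A statement holds *for small clusters* if there is $\alpha_0>0$ such that, for every fixed $\alpha<\alpha_0$, its probability tends to 1 as $n\to\infty$.

The *cleanup* of $\mathcal G$ consists of the $s$ points with the largest values of $\sum_{j\in\mathcal G\setminus\{i\}}\hat{\mathbf x}_i^T\hat{\mathbf x}_j$. It is one iteration of (2) in which a point's similarity to itself is left out.

### 3.3 Main Results

**Theorem 3.1 (Sharp threshold).** *For every $\gamma\in(0,1)$ and $\delta>0$ there is a finite number $\beta^*(\gamma,\delta)$ with the following properties.*

*(a) If $\beta>\beta^*$, there is $c>0$ such that for every $\eta>0$, for small clusters, every final bubble of BBC-Press has overlap at least $c$ and its cleanup has overlap at least $1-\eta$.*

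*(b) If $\beta<\beta^*$, then for every $\eta>0$, for small clusters, every final bubble has overlap at most $\eta$.*

**Theorem 3.2 (Location of the threshold).**

*(a) For all $\gamma$ and $\delta$, $\beta^*(\gamma,\delta)\ge e^{-1/2}$.*

*(b) For every $\gamma$ close enough to 1 there is $\delta_0$ such that $\beta^*(\gamma,\delta)\le0.93$ for all $\delta\ge\delta_0$.*

*(c) There are absolute constants $c,C>0$ such that $\beta^*(\gamma,\delta)\le C$ if $\delta\le1$ and $\gamma\ge1-c\sqrt\delta$, and also if $\delta\ge1$ and $\gamma=1/2$.*

**Theorem 3.3 (Failure without Pressurization).** *Fix any $\beta,\delta,\eta>0$. Run BBOCC-S from the mean of the normalized data, from each of the $n$ data points, and from $e^{o(n)}$ independent uniformly random directions. For small clusters, every bubble of every run has overlap at most $\eta$.*

Section 4 describes any bounded number of iterations exactly, and Section 5 controls arbitrarily many iterations once the bubble is small. Section 6 joins the two. Sections 7 and 8 bound the threshold from above.

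## 4 The Limiting Recursion

### 4.1 Definition

We follow one typical point. Let $B$ be Bernoulli with mean $\alpha$, indicating membership in $\mathcal S$. Let $Y_1,Y_2,\dots$ be a centered Gaussian sequence independent of $B$, whose covariance is specified below. Membership in the $t$-th bubble is an indicator $f_t=f_t(B,Y_1,\dots,Y_{t-1})$ with mean

$$p_t=\alpha+(1-\alpha)\gamma^{t-1}.$$

Start from $f_1=1$. Given $f_1,\dots,f_t$, proceed as follows.

1. Put $q_t=E[f_t(1,Y)]$. This is the fraction of the cluster in the bubble.
2. For $r\le t$, set $E[Y_rY_t]=E[f_rf_t]+(\alpha\beta/\varepsilon)\,q_rq_t$.
3. Let $\sum_{r<t}M_{tr}Y_r$ be the orthogonal projection of $f_t$ on the span of $Y_1,\dots,Y_{t-1}$, and put $M_{tt}=\varepsilon$.
4. Define the score
$$\sigma_t=\sum_{r\le t}M_{tr}U_r,\qquad U_r=\varepsilon f_r+Y_r+\beta q_rB.\tag{3}$$
5. Put $f_{t+1}=1\{\sigma_t>\theta_t\}$, where $\theta_t$ is chosen so that $E[f_{t+1}]=p_{t+1}$.

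The three terms of $U_r$ are the point's similarity to itself, the noise, and the signal. The coefficients $M_{tr}$ with $r<t$ account for the reuse of the data.

The definition makes sense at $\alpha=0$, since both $f_t(0,\cdot)$ and $f_t(1,\cdot)$ are still defined. At $\alpha=0$ we also allow $\varepsilon=\infty$, replacing steps 3 to 5 by

$$f_{t+1}=f_t\cdot1\{Y_t+\beta q_tB>\theta_t\},\qquad E[f_{t+1}]=p_{t+1}.\tag{4}$$

In this case a discarded point never returns, as in the algorithm of [FR10].

**Proposition 4.1.** *The recursion is well defined and has the following properties.*

*(a) Each $f_t$ is nondecreasing in every $Y_r$, and every $M_{tr}$ is nonnegative.*

*(b) For fixed $t$, $q_t$ is continuous in $\alpha$. At $\alpha=0$ it is continuous in $\varepsilon\in(0,\infty]$.*

*(c) At $\alpha=0$, $q_t$ is nondecreasing in $\beta$ and tends to 1 as $\beta\to\infty$.*

*Proof.* Suppose that $f_1,\dots,f_t$ are linearly independent. Then the covariance of $Y_1,\dots,Y_t$ is positive definite. The score is $\varepsilon Y_t$ plus a function of $(B,Y_1,\dots,Y_{t-1})$, so it has a positive density given these variables. Hence $\theta_t$ is unique, and $f_{t+1}$ is not a function of them. Linear independence follows by induction. For (4), apply the same argument on $\{f_t=1\}$.

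(a) Let $\boldsymbol\Sigma$ be the covariance of $Y=(Y_1,\dots,Y_{t-1})$. The coefficients in step 3 form the vector

$$\boldsymbol\Sigma^{-1}E[Yf_t]=\nabla_{\mathbf a}E[f_t(B,Y+\mathbf a)]\big|_{\mathbf a=0}.$$

If $f_t$ is nondecreasing, this vector is nonnegative. Then (3) shows by induction that $f_{t+1}$ is nondecreasing.

(b) Generate $Y$ from a fixed sequence of independent normals by the Cholesky factorization. Suppose that $f_r(0,\cdot)$ and $f_r(1,\cdot)$ vary continuously in probability for $r\le t$. Then so do the covariance, the coefficients and the score. The score has a positive density, so $\theta_t$ and $f_{t+1}$ vary continuously too.

As $\varepsilon\to\infty$, consider $\sigma_t/\varepsilon-\varepsilon$. It tends to $-\infty$ on $\{f_t=0\}$. On $\{f_t=1\}$, all earlier $f_r$ equal 1 in the limit, so it tends to $Y_t+\beta q_tB$ plus a constant. This gives (4).

(c) At $\alpha=0$, the law of $Y$, the coefficients and the thresholds do not depend on $\beta$. Moreover,

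$$f_t(1,Y)=f_t\big(0,(Y_r+\beta q_r)_{r<t}\big).\tag{5}$$

Monotonicity follows from (a) by induction. The limit follows by induction from (3) and (4). □

Part (a) is the main structural fact. Past bubbles enter the score only with nonnegative weights, so the reuse of the data cannot reverse the sign of the signal.

### 4.2 BBC-Press follows the recursion

**Proposition 4.2.** *For fixed $\alpha>0$ and fixed $t$, the overlap of $\mathcal G_t$ converges in probability to $q_t$.*

The proof is in Appendix A.

## 5 Small Bubbles

### 5.1 The overlap of a small bubble is stable

Let $\mathbf K$ be the Gram matrix of the $\hat{\mathbf x}_i$. Put $\rho=\beta/\varepsilon$ and define $\mathbf E$ by

$$\mathbf K=\mathbf I+\frac\rho s\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T+\mathbf E.\tag{6}$$

**Lemma 5.1.** *There is $\omega=\omega(\alpha)$, tending to 0 with $\alpha$, such that with probability tending to 1 every principal submatrix of $\mathbf E$ of order at most $4s$ has operator norm at most $\omega$.*

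*Proof.* All the lengths $\|\mathbf x_i\|$ are $(1+o(1))\sqrt d$, and the matrix $(\mathbf x_i^T\mathbf x_j/d)$ has bounded norm. We may therefore use it in place of $\mathbf K$. Its signal part is $(\lambda^2/d)\mathbf 1_{\mathcal S}\mathbf 1_{\mathcal S}^T$, and $s\lambda^2/d\to\rho$.

The singular values of a $4s\times d$ standard Gaussian matrix with $4s\le d$ lie within $\sqrt{4s}+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ [DS01]. A union bound over sets of rows shows that the noise part differs from $\mathbf I$ by $O(\sqrt{\alpha\log(1/\alpha)})$ on every such submatrix.

Finally, the $4s$ largest values of $(\boldsymbol\xi_i^T\boldsymbol\mu/\lambda)^2$ sum to $O(s\log(1/\alpha))$. The cross terms thus have norm $O(\lambda s\sqrt{\log(1/\alpha)}/d)=O(\sqrt{\alpha\log(1/\alpha)})$. □

**Proposition 5.2.** *Assume the event of Lemma 5.1. Let $\mathcal G_0,\mathcal G_1,\dots$ follow (2), with nonincreasing sizes in $[s,(1+\kappa)s]$, and let $m_t$ be their overlaps. If $\kappa+\omega$ is small enough in terms of $\rho$, the following hold for all $t$, with implied constants depending only on $\rho$.*

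*(a) $m_t^2\ge m_0^2-O(\kappa+\omega)$.*

*(b) If $m_0\le1/(16\rho)$, then $m_t\le2m_0+O(\kappa+\omega)$.*

*(c) If $|\mathcal G_t|=s$ and $m_t>0$, the cleanup of $\mathcal G_t$ has overlap at least $1-2\omega^2/(\rho m_t)^2$.*

*Proof.* The new bubble has at least the average score of the old one. Together with (6), this gives

$$\mathbf c_t^T\mathbf c_{t+1}\ge\frac{|\mathcal G_{t+1}|}{|\mathcal G_t|}\|\mathbf c_t\|^2,\qquad \frac{\|\mathbf c_t\|^2}{s}=1+\rho m_t^2+O(\kappa+\omega).\tag{7}$$

(a) By (7) and the Cauchy–Schwarz inequality, $\|\mathbf c_t\|/|\mathcal G_t|$ is nondecreasing. The claim follows from the second part of (7).

(b) By (7),

$$\|\mathbf c_{t+1}\|^2-\|\mathbf c_t\|^2\ge\|\mathbf c_{t+1}-\mathbf c_t\|^2-O(|\mathcal G_t|-|\mathcal G_{t+1}|).$$

By (6), $\|\mathbf c_{t+1}-\mathbf c_t\|^2\ge\frac12|\mathcal G_t\triangle\mathcal G_{t+1}|$. Summing over the iterations yields

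$$m_t\le m_0+2\rho m_t^2+O(\kappa+\omega).$$

This proves the claim at any time at which $m_t\le1/(4\rho)$.

It remains to rule out a jump past that level. Expanding $\mathbf c_t^T(\mathbf c_{t+1}-\mathbf c_t)\ge-O(\kappa s)$ by (6) gives

$$m_{t+1}-m_t\le|\mathcal G_t\setminus\mathcal G_{t+1}|/s\le\rho m_t(m_{t+1}-m_t)+O(\kappa+\omega).$$

If the claim holds at time $t$, then $\rho m_t\le1/2$, and so $m_{t+1}\le m_t+O(\kappa+\omega)\le1/(4\rho)$. Induction completes the proof.

(c) Let $\mathcal H$ be the cleanup and $a=|\mathcal S\setminus\mathcal H|$. Then

$$0\le(\mathbf 1_{\mathcal H}-\mathbf 1_{\mathcal S})^T(\mathbf K-\mathbf I)\mathbf 1_{\mathcal G_t}\le-\rho m_ta+\omega\sqrt{2as}.$$

Solving for $a$ gives the claim. □

### 5.2 Local search without Pressurization

*Proof of Theorem 3.3.* By Proposition 5.2(b) with $\kappa=0$, it is enough to bound the overlap of every first bubble by a quantity that tends to 0 with $\alpha$.

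For the mean of the data, use the first step of Proposition 4.2 with $p_2=\alpha$. Its proof applies unchanged. Points are ranked by $Y_1+\beta B$, where $Y_1$ has variance at least 1. The limiting overlap is therefore at most $\Phi(\beta-z_\alpha)$.

Every other start is a unit vector $\mathbf u$ that is independent of all but at most one of the points. With probability tending to 1, all these vectors satisfy $|\mathbf u^T\boldsymbol\mu|\le1$. Fix one of them and put $z=z_{2\alpha}$. Except with probability $e^{-\Omega(n)}$, at least $s$ background points have $\mathbf x_i^T\mathbf u>z$, and at most $2\Phi(2-z)s$ cluster points have $\mathbf x_i^T\mathbf u>z-1$. The lengths of the points agree up to a factor $1+o(1)$, so the overlap is at most $2\Phi(2-z)$. A union bound over the starts finishes the proof. □

## 6 The Sharp Threshold

The number of iterations needed to reach a small bubble grows as $\alpha\to0$. The next lemma shows that a bounded number of them decides the outcome.

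**Lemma 6.1.** *Fix $\gamma,\beta,\kappa$ and $\varepsilon_0>0$, and put $\zeta_t=\gamma^{t/8}$. There is $T_0$ such that the following hold whenever $\varepsilon_0\le\varepsilon<\infty$, $t\ge T_0$ and $\gamma^t\ge\kappa\alpha$.*

*(a) If $\beta q_t>2\zeta_t$, then $q_{t+1}\ge q_t-\gamma^{2t}$.*

*(b) If $\beta(q_t+\zeta_t)<\varepsilon-2\zeta_t$, then $q_{t+1}\le q_t+\gamma^{2t}$.*

*For $\alpha=0$, $T_0$ can be chosen to depend only on $\gamma$ and $\varepsilon_0$.*

*Proof.* We have $p_t=O(\gamma^t)$ and $p_r\ge\gamma^{r-1}$. Let $J=\sum_{r<t}M_{tr}Y_r$. Since $\|J\|^2=\langle f_t,J\rangle$, inequality (1) gives $\|J\|\le I(p_t)$. All coefficients and covariances are nonnegative, so $M_{tr}\sqrt{p_r}\le\|J\|$ for $r<t$. Hence $\sum_{r<t}M_{tr}=O(\gamma^{t/4})$.

For large $t$, equation (3) now gives

$$\tilde\sigma_t:=\sigma_t/\varepsilon-\varepsilon=\varepsilon(f_t-1)+\beta\tilde q_tB+R_t,\qquad q_t\le\tilde q_t\le q_t+\zeta_t,$$

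where $R_t=Y_t+J/\varepsilon+\sum_{r<t}M_{tr}f_r$. The first two terms of $R_t$ form a Gaussian variable that is independent of $B$ and has variance $O(\gamma^t)$. The third is $O(\gamma^{t/4})$. Thus $|R_t|>\zeta_t$ has probability at most $\gamma^{2t}$, for either value of $B$. It follows that

$$P(\tilde\sigma_t\ge-\zeta_t)\ge p_t-\gamma^{2t}>p_{t+1}>\alpha+\gamma^{2t}\ge P(\tilde\sigma_t>\zeta_t).$$

The cutoff for $\tilde\sigma_t$ therefore lies in $[-\zeta_t,\zeta_t]$.

Consider a cluster point with $|R_t|\le\zeta_t$. Under the hypothesis of (a) it cannot leave the bubble, and under that of (b) it cannot enter. □

Write $q_t^0$ for the value of $q_t$ at $\alpha=0$, and call $\beta$ *successful* if $\liminf_tq_t^0>0$. Suppose that for some $T\ge T_0$,

$$q_T^0>\frac{2\zeta_T}\beta+\frac{\gamma^{2T}}{1-\gamma^2}.\tag{8}$$

Then Lemma 6.1(a) applies at all later times, and $\beta$ is successful. If (8) never holds, then $q_t^0\to0$. We define

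$$\beta^*(\gamma,\delta)=\inf\{\beta:\beta\text{ is successful}\}.$$

By Proposition 4.1(c), this number is finite and every larger $\beta$ is successful.

*Proof of Theorem 3.1.* For a small $\kappa>0$, let $T_1$ be the first $t$ with $\gamma^t<\kappa\alpha$. From time $T_1$ onward, bubbles have size at most $(1+2\kappa/\gamma)s$, so Proposition 5.2 applies. The time $T_1$ does not depend on $n$, so the overlap at that time converges to $q_{T_1}$.

(a) Let $q=\liminf q_t^0>0$, and take $\kappa$ small in terms of $q$, $\rho$ and $\gamma$. Choose $T\ge T_0$ such that $q_T^0>3q/4$ and the right side of (8) is below $q/4$. For small $\alpha$, we have $T<T_1$, and $q_T>3q/4$ by continuity. Lemma 6.1(a) gives $q_{T_1}>q/2$. By Proposition 5.2(a), every final bubble has overlap at least $q/4$. Proposition 5.2(c) gives the claim about the cleanup, since $\omega\to0$.

(b) Here $q_t^0\to0$. Put $\eta'=\min\{\eta/4,1/(32\rho)\}$ and take $\kappa$ small. Choose $T\ge T_0$ such that

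$$q_T^0+\frac{\gamma^{2T}}{1-\gamma^2}<\eta',\qquad\beta(\eta'+\zeta_T)<\varepsilon-2\zeta_T.$$

For small $\alpha$, continuity and Lemma 6.1(b) give $q_{T_1}<\eta'$. Proposition 5.2(b) bounds all later overlaps by $\eta$. □

**For the rest of the paper, except in Appendix A, we set $\alpha=0$.** Expectations then refer to a background point, and $p_t=\gamma^{t-1}$.

*Proof of Theorem 3.2(a).* Let $L_t$ be the likelihood ratio of $(Y_r+\beta q_r)_{r\le t}$ to $(Y_r)_{r\le t}$. Then $\|L_t\|^2=e^{H_t^2}$, where $H_0=0$ and

$$H_t=\beta\sup\Big\{\sum_{r\le t}a_rq_r:\Big\|\sum_{r\le t}a_rf_r\Big\|\le1\Big\}.$$

By (5), $q_r=\langle L_{t-1},f_r\rangle$ for $r\le t$. Hence $H_t\le\beta e^{H_{t-1}^2/2}$. If $\beta\le e^{-1/2}$, induction gives $H_t\le1$, and so $\beta q_t\le\sqrt{p_t}\to0$. □

## 7 High Dimension: Pressurization vs. PCA

### 7.1 A Brownian description

We study the recursion (4). Its bubbles are nested, so $E[Y_rY_t]=p_t$ for $r\le t$. Put $\tau_t=1/p_t$. Then $\tau_tY_t$ can be realized as $W(\tau_t)$, where $W$ is a standard Brownian motion.

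With $b_t=\tau_t\theta_t$, a point is discarded at the first $t$ for which

$$W(\tau_t)+\beta\tau_tq_tB\le b_t.$$

A background point is still present at a time $\tau\in(\tau_t,\tau_{t+1}]$ with probability $\gamma/\tau_t\le1/\tau$.

The barrier $b_t$ is defined only implicitly. To bound it, we use a random variable $\xi\ge1$ with tail

$$\Gamma(z)=P(\xi>z)=ze^{(1-z^2)/2}\quad(z\ge1),$$

and $\Gamma(z)=1$ for $z\le1$. Let $y_\gamma>1$ solve $\Gamma(y_\gamma)=\gamma$, and put $c_\gamma=y_\gamma+1/\gamma-1$. Then $c_\gamma\to1$ as $\gamma\to1$.

### 7.2 Bounding the barrier

The first lemma says that the survivors do not crowd against the barrier.

**Lemma 7.1.** *For a background point, conditioned on $f_{t+1}=1$, the variable $W(\tau_t)-b_t$ stochastically dominates $\sqrt{\tau_t}\,(\xi-y_\gamma)$.*

*Proof.* Let $A(x,\tau)$ be the probability that the point is present and $W(\tau)>x$. This function starts from $A(x,1)=\Phi(-x)$. At each $\tau_t$ it is replaced by $\min\{A,\gamma/\tau_t\}$. In between, it solves the heat equation $\partial_\tau A=\frac12\partial_x^2A$. Let $V$ evolve by the same rules from $V(x,1)=\Gamma(x)$.

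*Bounds on $V$.* Put $V^*(x,\tau)=\Gamma(x/\sqrt\tau)/\tau$. This function is continuously differentiable. It solves the heat equation for $x>\sqrt\tau$, and equals $1/\tau$ elsewhere. We claim that

$$\gamma V^*\le V\le V^*.\tag{9}$$

The lower bound survives diffusion because $V^*$ is a subsolution. It survives truncation because $\gamma V^*\le\gamma/\tau$. The upper bound holds for $x\le\sqrt\tau$ because $V\le1/\tau$. It extends to $x>\sqrt\tau$ by the maximum principle, as truncation only lowers $V$.

*Single crossing.* The density of $\xi$ is a multiple of $\varphi(z)$ times the log-concave function $(z^2-1)1\{z>1\}$. For any such density, the increasing map that carries the standard normal law to it is 1-Lipschitz [Caf00]. So for every $a$, the function $x\mapsto A(x,1)-V(x+a,1)$ is never positive at one point and negative at a later one.

Gaussian convolution preserves this property [Kar68], and so does truncating both functions at the same level. It therefore holds at all times.

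*Conclusion.* Consider the moment just after the truncation at $\tau=\tau_t$, and take $a>y_\gamma\sqrt\tau-b_t$. By (9),

$$V(b_t+a,\tau)<\gamma/\tau=A(b_t,\tau).$$

Hence $A(x,\tau)\ge V(x+a,\tau)\ge\gamma V^*(x+a,\tau)$ for $x\ge b_t$. For $x<b_t$ this is immediate. Divide by $\gamma/\tau$ and let $a$ decrease to $y_\gamma\sqrt\tau-b_t$. □

A high barrier would thus force the survivors to be high as well. A cubic potential shows that this is impossible.

**Proposition 7.2.** *For every $t$, $b_t\le c_\gamma\sqrt{\tau_t}-1.6$.*

*Proof.* Let $\psi(z)=(z-1)_+^2(z+2)$ and $\Psi(x,\tau)=\tau^{3/2}\psi(x/\sqrt\tau)$. The function $\Psi$ is nonnegative, continuously differentiable and piecewise smooth. For $x>\sqrt\tau$ it equals $x^3-3x\tau+2\tau^{3/2}$. Therefore

$$\big(\partial_\tau+\tfrac12\partial_x^2\big)\Psi=3\sqrt\tau\,1\{x>\sqrt\tau\}.$$

Put $X=W+1.6$. Gaussian integration gives

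$$E[\psi(X(1))]=6.096\,\Phi(0.6)+4.16\,\varphi(0.6)<5.82.$$

By Itô's formula, stopped when the point is discarded,

$$E\big[f_{t+1}\Psi(X(\tau_t),\tau_t)\big]\le6+\int_1^{\tau_t}\frac{3\sqrt\tau}{\tau}\,d\tau=6\sqrt{\tau_t}.\tag{10}$$

Let $\Delta=(b_t+1.6)/\sqrt{\tau_t}-y_\gamma$. We must show that $\Delta\le1/\gamma-1$, so assume $\Delta\ge0$. By Lemma 7.1, the left side of (10) is at least $\gamma\sqrt{\tau_t}\,E[\psi(\xi+\Delta)]$.

Integrating the tail $\Gamma$ gives $E[\xi]=2$ and $E[\psi(\xi)]=6$. Since $\psi$ is convex and $\psi'(z)\ge6(z-1)$, we get $E[\psi(\xi+\Delta)]\ge6(1+\Delta)$. Thus $\gamma(1+\Delta)\le1$. □

### 7.3 The cluster stays above the barrier

*Proof of Theorem 3.2(b).* Take $\gamma$ with $c_\gamma\le1.005$, and set

$$\beta=0.93,\qquad u=1.36,\qquad v=10^{-5}.$$

Let $Q_v(\tau)$ be the probability that $W(\tau')>-u-v\tau'$ for all $\tau'\in[0,\tau]$. The reflection principle gives

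$$Q_v(\tau)=\Phi\Big(\frac{v\tau+u}{\sqrt\tau}\Big)-e^{-2uv}\Phi\Big(\frac{v\tau-u}{\sqrt\tau}\Big)\ge1-e^{-2uv}.$$

We will show that

$$\beta\tau Q_v(\tau)\ge1.005\sqrt\tau-1.6+u+v\tau\qquad(\tau\ge1).\tag{11}$$

Assume this for the moment. If $q_r\ge Q_v(\tau_r)$ for all $r\le t$, then (11) and Proposition 7.2 give

$$b_r-\beta\tau_rq_r\le-u-v\tau_r\qquad(r\le t).$$

A cluster point whose path stays above the line is therefore retained, and $q_{t+1}\ge Q_v(\tau_t)\ge Q_v(\tau_{t+1})$. By induction from $q_1=1$, we have $q_t\ge1-e^{-2uv}$ for all $t$.

Take $T_0$ from Lemma 6.1 with $\varepsilon_0=1$. Then (8) holds at $\varepsilon=\infty$ for some $T\ge T_0$. By Proposition 4.1(b), it holds for all large finite $\varepsilon$, which proves the theorem.

*Verification of (11).* Put $y=\sqrt\tau$ and $F(y)=\tau Q_0(\tau)=y^2(2\Phi(u/y)-1)$. With $x=u/y\in(0,u]$,

$$F'(y)=2u\varphi(0)+\frac{4u}{x}g(x),\qquad g(x)=\int_0^x\varphi-\frac x2\big(\varphi(0)+\varphi(x)\big).$$

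We have $g(0)=g'(0)=0$ and $g''(x)=x(1-x^2)\varphi(x)/2$. So $g$ is nonnegative on $[0,1]$ and concave on $[1,u]$. Also $g(u)>0.413-0.379>0$. Hence $g\ge0$ on $[0,u]$, and $F'\ge2u\varphi(0)>1.085$.

Since $F(1)>0.826$, it follows that

$$\beta F(y)\ge0.768+1.009(y-1)\ge1.005y-1.6+u+0.003.$$

For $\tau\le100$, this proves (11), because $Q_v\ge Q_0$ and $v\tau\le0.001$. For $\tau\ge100$, use

$$\partial_vQ_v(\tau)=2ue^{-2uv}\,\Phi\Big(\frac{v\tau-u}{\sqrt\tau}\Big).$$

Between $v=0$ and $v=10^{-5}$, this derivative is at least $2.72\cdot0.99\cdot0.44>1/\beta$. Thus $\beta\tau(Q_v-Q_0)\ge v\tau$, and (11) holds again. □

## 8 Low Dimension: Choosing the Rate

### 8.1 Motivation

Let $\varepsilon\le1$. The background points in a large bubble now pull strongly toward the current center, so the center moves only a little at each iteration. We must show that slow shrinking lets it follow the bubble.

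Let $Z$ be the linear isometry on the span of the $f_r$ given by $Z(f_r)=Y_r$. Define

$$w_t=\sum_{r\le t}M_{tr}f_r,\qquad\ell_t=\|w_t\|,\qquad u_t=\frac{w_t}{\ell_t},\qquad\Lambda_t=\frac1{\ell_t}\sum_{r\le t}M_{tr}.$$

By Proposition 4.1(a), $0\le u_t\le\Lambda_t$. In particular, $\Lambda_t\ge1$. The normalized score of a background point is

$$F_t=\sigma_t/\ell_t=Z(u_t)+\varepsilon u_t,$$

where $Z(u_t)$ is standard normal. The normalized score of a cluster point is at least $Z(u_t)+\beta\Lambda_t\min_{r\le t}q_r$. So $\Lambda_t$ measures the amplification of the signal, and it depends on the background alone.

### 8.2 A monotone quantity

Step 3 of the recursion gives, for every $g$ in the span of the $f_r$,

$$\langle w_t,g\rangle=\langle f_t,Z(g)+\varepsilon g\rangle.\tag{12}$$

Taking $g=u_t$ and using (1), we obtain

$$\ell_t=\langle f_t,F_t\rangle\le I(p_t)+\varepsilon\min\{p_t\Lambda_t,\sqrt{p_t}\}.\tag{13}$$

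Define

$$h_t=\frac{\ell_t-I(p_t)}{\varepsilon p_t},\qquad h_t'=\frac{\langle f_{t+1},F_t\rangle-I(p_{t+1})}{\varepsilon p_{t+1}}.$$

Then $h_1=1$, and $\Lambda_t\ge h_t$ by (13).

**Lemma 8.1.** *We have $h_t\le h_t'\le h_{t+1}$. The cutoff for $F_t$ lies in $[z_p,z_p+\varepsilon h_t']$, where $p=p_{t+1}$.*

*Proof.* Write $N=Z(u_t)$ and $Y_r=\langle f_r,u_t\rangle N+Y_r^\perp$, where $Y^\perp$ is independent of $N$. The coefficients $\langle f_r,u_t\rangle$ are nonnegative. So $u_t$ is nondecreasing in $N$, and raising $N$ by $a>0$ raises $F_t$ by at least $a$.

Define $\vartheta(y)$ by $P(F_t>\vartheta(y))=y$. The Neyman–Pearson lemma gives

$$P(F_t>\vartheta(y)+a)\ge P\big(F_t(N-a,Y^\perp)>\vartheta(y)\big)\ge\Phi(-z_y-a).$$

Hence $(\vartheta(y)-z_y)/\varepsilon$ is nonincreasing in $y$. It is nonnegative because $u_t\ge0$. Its average over $(0,p_{t+1})$ is $h_t'$, and its average over $(0,p_t)$ is at least $h_t$. This proves $h_t\le h_t'$ and the claim about the cutoff.

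Finally, (12) gives $\langle f_{t+1},F_t\rangle=\langle w_{t+1},u_t\rangle\le\ell_{t+1}$, so $h_t'\le h_{t+1}$. □

While $h_t'$ is small, each iteration makes a definite gain. Appendix B proves the following.

**Lemma 8.2.** *There are absolute constants $\bar p,c\in(0,1/2)$ with the following property. If $p=p_{t+1}$ lies in $[\varepsilon^2,\bar p]$ and $h_t'\le p^{-1/8}$, then $h_{t+1}\ge h_t'+c\varepsilon p^{-1/8}$.*

### 8.3 A bound independent of the dimension

*Proof of Theorem 3.2(c).* Let $\varepsilon\le1$ and $1-\gamma\le c\varepsilon$, with $c$ from Lemma 8.2. We first show by induction that

$$h_t\ge p_t^{-1/8}-\bar p^{-1/8}\qquad\text{whenever }p_t\ge\varepsilon^2.$$

By Lemma 8.1, the step to $p=p_{t+1}$ is immediate if $p>\bar p$ or $h_t'>p^{-1/8}$. Otherwise, the left side grows by at least $c\varepsilon p^{-1/8}$, and the right side by at most $(1-\gamma)p^{-1/8}$.

Since $\Lambda_t\ge\max\{1,h_t\}$, this gives $\Lambda_t=\Omega(p_t^{-1/8})$ for $p_t\ge\varepsilon^2$. For $p_t<\varepsilon^2$, inequality (13) gives $\ell_t=O(\varepsilon p_t^{1/4})$, and so $\Lambda_t\ge\varepsilon/\ell_t=\Omega(p_t^{-1/4})$. As $p_{t+1}\ge p_t/2$, there is an absolute constant $C_1$ with

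$$z_{p_{t+1}}\le C_1\Lambda_t\qquad\text{for all }t.$$

The cutoff for $F_t$ is thus at most $(C_1+1)\Lambda_t$. Take $\beta=2(C_1+1)$, and suppose that $q_r\ge1/2$ for $r\le t$. A cluster point is then retained whenever $Z(u_t)>0$, so $q_{t+1}\ge1/2$. By induction, $\beta$ is successful.

Now let $\gamma=1/2$, and take $\varepsilon_0=1$ in Lemma 6.1. For each $\varepsilon\in[1,\infty]$, Proposition 4.1(c) provides $\beta$ and $T\ge T_0$ that satisfy (8). By continuity, they satisfy (8) in a neighborhood of $\varepsilon$. Finitely many such neighborhoods cover $[1,\infty]$, which bounds $\beta^*$ uniformly. □

## 9 Concluding Remarks

Pressurization was offered in [GG06] as a cheaper alternative to seeding. For weak clusters in many dimensions, it is also the stronger method. Seeding from data points fails at every fixed signal-to-noise ratio, whereas Pressurization has a finite sharp threshold, which in high dimension lies below that of PCA. The analysis also gives a rule for its one parameter: when $d\le n$, on the order of $\sqrt{n/d}$ iterations per halving of the bubble suffice.

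Our results concern one cluster, isotropic Gaussian noise and normalized data, with $n\to\infty$ taken before $\alpha\to0$. We have bounded the threshold but have not found it in closed form. Several clusters, other Bregman divergences, and the relation to deterministic annealing raised in [GG06] remain open. We expect recursion (4) also to govern the batched form of the algorithm of [FR10]. Section 7 would then give hidden cliques of size $0.93\sqrt n$, but we have not proved this transfer.

## References

[BFL21] C. Brécheteau, A. Fischer, and C. Levrard. Robust Bregman clustering. *Annals of Statistics*, 49, 2021.

[BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Information Theory*, 57, 2011.

[BN12] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Analysis*, 111, 2012.

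[Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Physics*, 325, 2014.

[Bra83] M. Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. *Memoirs of the AMS*, 44, 1983.

[Bre67] L. Breiman. First exit times from a square root boundary. In *Proc. Fifth Berkeley Symposium*, 1967.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Physics*, 214, 2000.

[CGM97] J. A. Cuesta-Albertos, A. Gordaliza, and C. Matrán. Trimmed $k$-means: an attempt to robustify quantizers. *Annals of Statistics*, 25, 1997.

[CMW20] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *Proc. COLT*, 2020.

[DFPS19] A. De Masi, P. A. Ferrari, E. Presutti, and N. Soprano-Loto. Hydrodynamics of the $N$-BBM process. In *Stochastic Dynamics Out of Equilibrium*. Springer, 2019.

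[DGP14] Y. Dekel, O. Gurel-Gurevich, and Y. Peres. Finding hidden cliques in linear time with high probability. *Combinatorics, Probability and Computing*, 23, 2014.

[DM15] Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 15, 2015.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[FR10] U. Feige and D. Ron. Finding hidden cliques in linear time. In *Proc. AofA*, 2010.

[GG06] G. Gupta and J. Ghosh. Bregman bubble clustering: a robust framework for mining dense clusters. Technical Report IDEAL-2006-TR04, The University of Texas at Austin, 2006.

[GJX23] R. Gheissari, A. Jagannath, and Y. Xu. Finding planted cliques using gradient descent. arXiv preprint, 2023.

[HWX18] B. Hajek, Y. Wu, and J. Xu. Submatrix localization via message passing. *JMLR*, 18, 2018.

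[JFK24] S. Jana, J. Fan, and S. Kulkarni. A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574, 2024.

[Kar68] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[KLS18] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. In *Proc. STOC*, 2018.

[LZ16] Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv preprint, 2016.

[MR16] A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Information Theory*, 62, 2016.

[SL25] D. Silva-Sánchez and R. R. Lederman. An observation on Lloyd's $k$-means algorithm in high dimensions. arXiv preprint, 2025.

[SW25] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *Proc. STOC*, 2025.

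## A Proof of Proposition 4.2

On $\mathbb R^n$, use the inner product $\langle\mathbf a,\mathbf b\rangle_n=\mathbf a^T\mathbf b/n$ and its norm $\|\cdot\|_n$. Let $\mathbf X$ be the $n\times d$ data matrix. We first study the auxiliary iteration

$$\mathbf f_1=\mathbf 1,\qquad \mathbf f_{t+1}=1\{\mathbf X\mathbf X^T\mathbf f_t/n>\theta_t\},$$

where the comparison is made in each coordinate.

**An adapted basis:** Rotate $\mathbb R^d$ so that $\boldsymbol\mu$ lies along the first axis. The first column of $\mathbf X$ is then $\mathbf a_0=\lambda\mathbf 1_{\mathcal S}+\mathbf g_0$, with $\mathbf g_0$ standard Gaussian. The other columns form an independent standard Gaussian matrix $\mathbf N$.

Let $\mathbf e_1,\mathbf e_2,\dots$ be the Gram–Schmidt orthonormalization of $\mathbf f_1,\mathbf f_2,\dots$ in $\langle\cdot,\cdot\rangle_n$. If a dependence occurs, choose the next vector by any fixed rule. Let $\mathbf v_t$ be the unit vector along the part of $\mathbf N^T\mathbf e_t$ orthogonal to $\mathbf v_1,\dots,\mathbf v_{t-1}$, and put $\mathbf a_t=\mathbf N\mathbf v_t$. Since $\mathbf N^T\mathbf f_t$ lies in the span of $\mathbf v_1,\dots,\mathbf v_t$,

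$$\mathbf X\mathbf X^T\mathbf f_t/n=\sum_{j=0}^t\langle\mathbf a_j,\mathbf f_t\rangle_n\,\mathbf a_j.\tag{14}$$

In particular, $\mathbf e_t$ is determined by $\mathbf a_0,\dots,\mathbf a_{t-1}$.

Condition on $\mathbf a_0$, and on $\mathbf N^T\mathbf e_r$ and $\mathbf N\mathbf v_r$ for $r<t$. The restriction of $\mathbf N$ to the orthogonal complements of these $\mathbf e_r$ and $\mathbf v_r$ is still standard Gaussian. Revealing first $\mathbf N^T\mathbf e_t$ and then $\mathbf N\mathbf v_t$ gives

$$\mathbf a_t=\frac{\chi_t}{\sqrt n}\,\mathbf e_t+\mathbf P_t\,\mathbf g_t.$$

Here $\chi_t^2$ is chi-squared with $d-t$ degrees of freedom, $\mathbf P_t$ projects away from $\mathbf e_1,\dots,\mathbf e_t$, and $\mathbf g_t$ is a standard Gaussian vector independent of the past. Thus $\|\mathbf a_t-\varepsilon\mathbf e_t-\mathbf g_t\|_n\to0$ in probability.

**The same basis for the recursion:** Let $e_1,e_2,\dots$ orthonormalize $f_1,f_2,\dots$, and let $Z_0,Z_1,\dots$ be independent standard normals. Realize $Y_r=\sum_jy_{rj}Z_j$, where

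$$y_{r0}=\alpha\lambda q_r/\varepsilon,\qquad y_{rj}=\langle f_r,e_j\rangle\quad(j\ge1).$$

This has the required covariance, because $\alpha\lambda^2=\beta\varepsilon$.

Put $A_0=\lambda B+Z_0$ and $A_j=\varepsilon e_j+Z_j$ for $j\ge1$. Then $\sum_jy_{rj}A_j=U_r$. Since $f_t$ depends on the $Z_j$ only through $Y_1,\dots,Y_{t-1}$,

$$\langle A_j,f_t\rangle=\varepsilon y_{tj}+E[Z_jf_t]=\sum_{r\le t}M_{tr}y_{rj}.$$

Therefore

$$\sum_{j=0}^t\langle A_j,f_t\rangle A_j=\sigma_t.\tag{15}$$

**Induction:** Evaluate each function of $(B,Z_0,Z_1,\dots)$ on the rows of $(\mathbf 1_{\mathcal S},\mathbf g_0,\mathbf g_1,\dots)$. Suppose that for $r\le t$, $\mathbf f_r$ differs from the evaluation of $f_r$ by $o(1)$ in $\|\cdot\|_n$. By the law of large numbers, the Gram matrix of the $\mathbf f_r$ converges to a nonsingular limit. So for $j\le t$, $\mathbf e_j$ and $\mathbf a_j$ are close to the evaluations of $e_j$ and $A_j$. By (14) and (15), the score vector is close to the evaluation of $\sigma_t$. Since $\sigma_t$ has a density, the claim follows for $t+1$.

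**The actual algorithm:** The lengths $\|\mathbf x_i\|/\sqrt d$ tend to 1 uniformly, and $\mathbf X\mathbf X^T/n$ has bounded operator norm. Hence $(d/n)\mathbf K-\mathbf X\mathbf X^T/n$ tends to 0 in operator norm. If $\|\mathbf 1_{\mathcal G_t}-\mathbf f_t\|_n\to0$, the rescaled scores in (2) are thus close to the evaluation of $\sigma_t$.

That variable has a positive density, and $s_{t+1}/n\to p_{t+1}$. So the cutoff converges to $\theta_t$, and $\|\mathbf 1_{\mathcal G_{t+1}}-\mathbf f_{t+1}\|_n\to0$. Since $\alpha>0$ is fixed, the overlap of $\mathcal G_t$ converges to $q_t$. □

## B Proof of Lemma 8.2

All $o(\cdot)$ terms refer to $p\to0$, uniformly under the hypotheses $\varepsilon\le\sqrt p$ and $h_t'\le p^{-1/8}$. Write $f=f_{t+1}$ and $u=u_t$. Use $N$ and $Y^\perp$ from the proof of Lemma 8.1, with $Y_{t+1}^\perp$ included. Let $\vartheta$ be the cutoff for $F_t$, and put $\bar f=1\{N>\vartheta\}$, so that $\bar f\le f$.

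**The bubble is close to a halfspace:** By Lemma 8.1,

$$\nu:=E[f-\bar f]\le I(p)\,\varepsilon h_t'=o(\varepsilon p^{3/4})=o(p).$$

Given $Y^\perp$, the score $F_t$ is increasing in $N$. So $f=1\{N>\vartheta-x\}$ almost surely, for some $x=x(Y^\perp)\ge0$. As $N$ decreases to $\vartheta-x$, the inequality $N+\varepsilon u>\vartheta$ continues to hold. By monotonicity, $\varepsilon u\ge x$ whenever $N>\vartheta$. Thus

$$1=E[u^2]\ge(p-\nu)E[x^2]/\varepsilon^2.$$

Let $D=E[f-\bar f\mid Y^\perp]$. Then $0\le D\le x/2$ and $E[D]=\nu$. For small $p$, it follows that $\|D\|\le\varepsilon/\sqrt p$.

**The bubble supplies a new direction:** Among indicators of mean $p$, $f$ has the largest inner product with $F_t$. Comparing it with $1\{N>z_p\}$ gives $\langle1\{N>z_p\},u\rangle\le ph_t'$. Therefore

$$\langle f,u\rangle\le ph_t'+\sqrt\nu=o(\sqrt p).$$

The function $g=f-\langle f,u\rangle u$ is orthogonal to $u$ and has norm $(1-o(1))\sqrt p$. The standard normal variable $N'=Z(g)/\|g\|$ is a function of $Y^\perp$, and so is independent of $\bar f$. By (12),

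$$\langle w_{t+1},g\rangle/\|g\|=\varepsilon\|g\|+E[DN'].$$

Splitting at $|N'|=p^{-1/4}$ gives

$$|E[DN']|\le p^{-1/4}\nu+\|D\|\cdot\big\|N'1\{|N'|>p^{-1/4}\}\big\|=o(\varepsilon\sqrt p).$$

Hence, for $p$ below an absolute constant $\bar p$, the component of $w_{t+1}$ orthogonal to $u$ has norm at least $\varepsilon\sqrt p/2$.

**The gain:** By (13) and $\varepsilon\le\sqrt p$, we have $\ell_{t+1}=O(p^{3/4})$. The Pythagorean theorem now gives

$$h_{t+1}-h_t'=\frac{\ell_{t+1}-\langle w_{t+1},u\rangle}{\varepsilon p}\ge\frac{\varepsilon^2p/4}{2\ell_{t+1}\,\varepsilon p}=\Omega(\varepsilon p^{-3/4}).$$

Since $p^{-3/4}\ge p^{-1/8}$, the lemma follows. □
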